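# The size of an approximate separation principle for team mean-squared estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single Gaussian agent can compute one statistic, its conditional mean, and then minimize any weighted mean-squared error by applying a gain. Afshari and Mahajan showed that the optimal estimates of a team depend on the weight matrix. We ask how large a cost-independent statistic must be to restore separation approximately, for $n$ agents, a $d$-dimensional state, and all weight matrices of condition number at most $\kappa$. We allow linear statistics with arbitrary read-outs, arbitrary features with linear read-outs, and finite bit strings with arbitrary read-outs.

Let $\cosh\theta=(\kappa+1)/(\kappa-1)$. A linear statistic of dimension $dn^{k-1}$ always comes within a factor $\coth^2(k\theta)$ of the team optimum. For fixed $k,\kappa$ and $n\to\infty$, no statistic of size $o(dn^k)$ has a smaller limiting worst-case factor. When $\kappa=\gamma n^2$, guaranteeing a fixed factor $\gamma$ requires size exponential in $n$. The $n^k$ lower bound persists for time-varying filtering with $k+1$ states, scalar measurements, and long delays. For time-invariant systems with delayed sharing, a size linear in $nk$ suffices at every delay.

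## I. Introduction

An estimator is often designed before the objective it will serve is known. For a single agent this causes no loss, because the Kalman estimate serves every quadratic objective. Afshari and Mahajan [1] derived the minimum team mean-squared error (MTMSE) estimates of several agents with a coupled cost. Their solution applies a cost-dependent gain to an agent's entire local innovation. They relate this dependence to the failure of separation in decentralized control, and they explore numerically the effect of discarding part of the innovation. It is natural to hope that a much shorter summary, chosen without knowing the cost, would do nearly as well.

A simple example shows the obstacle. Let $x$ be a scalar with very large variance, and let $\nu_1,\dots,\nu_n$ be independent standard Gaussian noises. Agent $i$ observes $x+\nu_i$ and all $\nu_j$ with $j\ne i$. The cost is $(\hat z-x\mathbf 1)^\top(I-\rho O)(\hat z-x\mathbf 1)$, where $0<\rho<1$ and $O$ is a symmetric orthogonal matrix with zero diagonal.

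The conditional means are approximately $x+\nu_i$ and cost approximately $n$. The estimates
$$\hat z_i=x+\nu_i+\rho\sum_jO_{ij}\nu_j$$
cost $(1-\rho^2)n$. So one extra number per agent gives a substantial saving. That number depends on $O$, however, and an agent that keeps $o(n)$ numbers will miss it for most $O$.

In this example $n$ numbers are enough. Our question is the general one: *how large must a cost-independent statistic be to guarantee a given multiple of the minimum team mean-squared error?* Sec. II treats estimation and Sec. III treats filtering. Secs. IV and V give examples and discussion. The longer proofs are in the appendices.

### A. Literature overview

Linear optimality in static Gaussian teams is due to Radner [2], and the study of separation under delayed sharing goes back to Witsenhausen [3]. Examples in which separation fails appear in [1], [4].

Mahajan and Nayyar [5] identify sufficient statistics for linear strategies. Wu [6] and Lemon and Lall [7] study sufficient statistics for general teams, including statistics that serve all costs and approximately sufficient statistics. Together with [1], these are the closest works. To our knowledge, none determines the size needed for a prescribed loss.

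Truncating the hierarchy of expectations is a standard approximation in economics [8]. Huo and Takayama [9] obtain finite-state equilibria for given payoffs and ARMA signals. Frongillo et al. [10] bound the number and order of the queries that a central aggregator must put to forecasters. In our problem each agent acts on its own statistic, which need not consist of expectations.

Several ideas in the proofs are classical. The upper bound combines Chebyshev semi-iteration [11] with the chord argument for Kantorovich's inequality [12]. The hard model contains a chain-shaped quadratic of the kind used in lower bounds for first-order methods [13]. Revealing a random linear query only after compression is a standard device in one-way communication complexity [14].

### B. Contributions of the paper

The main contribution is a lower bound for cost-independent statistics (Theorem 2). For fixed condition number and many agents, it matches the guarantee of iterated expectations (Theorem 1), including the constant. The best worst-case factor is therefore a staircase in the size of the statistic, with one step for each factor of $n$.

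We then transfer the lower bound to time-varying filtering with a small state (Theorem 3). Finally, we show that time invariance removes the obstruction under delayed sharing (Theorem 4).

### C. Notation

Let $N=\{1,\dots,n\}$. The space of square-integrable scalar functions of $y$ is $L^2(y)$, and $\Pi_V$ is the orthogonal projection onto a closed subspace $V$. For $\kappa>1$, put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \theta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Then $\cosh\theta=1/\rho$ and $\coth^2\theta=(\kappa+1)^2/(4\kappa)$.

## II. Separated team estimation

### A. Model and problem formulation

A *model* is a zero-mean jointly Gaussian collection $(x,y_1,\dots,y_n)$ of finite-dimensional vectors, with $x\in\mathbb R^d$. Any common measurement is included in every $y_i$. Agent $i$ produces a square-integrable vector $\hat z_i$ as a function of $y_i$.

As in [1], a *cost* is a pair $(L,S)$, where $L$ stacks matrices $L_1,\dots,L_n$ and $S$ is symmetric positive definite. The performance of the stacked estimate $\hat z$ is
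$$J(\hat z)=\mathbb E[(Lx-\hat z)^\top S(Lx-\hat z)].$$
Its minimum is $J^*(L,S)$. Let $\mathcal C_\kappa$ be the set of costs for which $S$ has condition number at most $\kappa$.

We describe the cost-independent part of an estimator by the outputs it makes possible. A *front end* is a tuple $V=(V_1,\dots,V_n)$ of closed subspaces $V_i\subseteq L^2(y_i)$. Let $J_V(L,S)$ be the minimum of $J$ when every coordinate of $\hat z_i$ must lie in $V_i$. The front end is *$\gamma$-accurate* if
$$J_V(L,S)\le\gamma J^*(L,S)\qquad\text{for all }(L,S)\in\mathcal C_\kappa .$$

Let $(g_s)$ be an orthonormal basis of the linear functions of $y_i$, and define
$$\operatorname{size}(V_i)=\sum_s\mathbb E[(\Pi_{V_i}g_s)^2].$$
This is a trace, so it does not depend on the basis. The size of $V$ is $\max_i\operatorname{size}(V_i)$. The next lemma shows that this one quantity covers the usual architectures.

**Lemma 1.**

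1. If $V_i$ is spanned by $r$ arbitrary features of $y_i$, its size is at most $r$.
2. Let $T$ be a matrix of rank at most $r$, and let $M$ be any function of $y_i$ with at most $2^B$ values. Then $L^2(Ty_i,M)$ has size at most $r+2B\ln2$.

*Proof.* Part 1 follows from Bessel's inequality.

For part 2, split the basis as $(g',g'')$, where $g'$ spans the coordinates of $Ty_i$. The block $g'$ contributes at most $r$. Given $g'$, the vector $g''$ is standard Gaussian. Suppose a value of $M$ has conditional probability $\pi>0$, and let $\mu$ be the conditional mean of $g''$ on that event. Jensen's inequality for $\exp(\mu^\top g'')$ gives $e^{|\mu|^2}\le e^{|\mu|^2/2}/\pi$. Hence $|\mu|^2\le2\ln(1/\pi)$, which averages to at most $2B\ln 2$. ∎

**Problem 1.** Determine $\mathcal R(n,d,r,\kappa)$, the infimum of all $\gamma\ge1$ such that every model with $n$ agents and state dimension $d$ has a $\gamma$-accurate front end of size at most $r$.

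**Remark 1.** The front end may depend on the whole model, and the read-outs are optimized jointly for each cost. Some restriction like those in Lemma 1 is necessary, since a measurable encoder can store all of $y_i$ in one real number.

### B. Optimal trade-off between size and accuracy

Write $\mathbb E_i=\mathbb E[\,\cdot\mid y_i]$. The *expectations of order $k$* at agent $i$ are
$$\mathbb E_i\mathbb E_{j_2}\cdots\mathbb E_{j_k}x,\qquad j_2,\dots,j_k\in N. \tag{1}$$
They are linear in $y_i$. They include the expectations of lower order, because $\mathbb E_j\mathbb E_j=\mathbb E_j$.

**Theorem 1.** In every model and for every $k\ge1$, the coordinates of (1) span a $\coth^2(k\theta)$-accurate front end of size at most $dn^{k-1}$.

The proof is in Appendix A.

For the converse, let $m$ be the largest power of two with $2m\le n$, so that $m>n/4$. Define
$$\eta(u)=\min\left\{\frac{u\,k!}{m^k}+\frac{k^2}{2m},\ \ u\Big(\frac km\Big)^{k/2}\right\},\qquad \Psi(u)=1-\sqrt{8k\,\eta(u)}-\kappa\,\eta(u). \tag{2}$$

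**Theorem 2.** For all $n\ge2$, $d,k\ge1$, $r\ge0$ and $\kappa>1$,
$$\mathcal R(n,d,r,\kappa)\ \ge\ \coth^2(k\theta)\,\Psi(1+r/d). \tag{3}$$
The bound holds even if every estimate is scalar. For $d=1$, it holds with $L_i=1$ fixed in advance, so that only $S$ is unknown.

The proof is in Appendix B. The two theorems combine as follows.

**Corollary 1.** Fix $\kappa>1$.

1. Fix $k\ge1$. If $r_n\ge dn^{k-1}$ and $r_n=o(dn^k)$, then
$$\lim_{n\to\infty}\mathcal R(n,d,r_n,\kappa)=\coth^2(k\theta).$$
2. Fix $1<\gamma<\coth^2\theta$, and let
$$k=\left\lceil\theta^{-1}\operatorname{arsinh}\big((\gamma-1)^{-1/2}\big)\right\rceil. \tag{4}$$
As $n\to\infty$, the size needed for $\gamma$-accuracy in every model is $\Theta(dn^{k-1})$. The constants depend only on $\gamma$ and $\kappa$.

*Proof.* In part 1, the first term of the minimum in (2) tends to zero, so the two theorems agree in the limit.

In part 2, $k\ge2$ is the least integer with $\coth^2(k\theta)\le\gamma$. Theorem 1 gives sufficiency. For necessity, apply Theorem 2 at order $k-1$ with $r\le c\,dn^{k-1}$. Then $\eta\le c\,4^{k-1}(k-1)!+O(1/n)$. For small $c$ and large $n$, the lower bound exceeds $\gamma$. ∎

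**Corollary 2.** Let $n\ge8$, $\gamma\ge1$ and $\kappa=\gamma n^2$. If $\mathcal R(n,d,r,\kappa)\le\gamma$, then
$$1+\frac rd\ \ge\ \frac{2^{n/16}}{4\gamma n^2}.$$

*Proof.* Take $k=m/4$, so that $n/16<k\le n/8$. Since $\tanh(k\theta)\le k\tanh\theta$, we have $\coth^2(k\theta)>\kappa/(4k^2)\ge16\gamma$.

If $\eta(1+r/d)\le1/(4\kappa)$, then $\Psi(1+r/d)\ge1/4$, and (3) gives $\mathcal R>4\gamma$. Therefore $1/(4\kappa)<\eta(1+r/d)\le(1+r/d)2^{-k}$. ∎

## III. Separated team filtering

### A. Model and problem formulation

Consider the filtering model of [1], with time variation allowed as in its finite-horizon problem:
$$x(t+1)=A(t)x(t)+w(t),\qquad y_i(t)=C_i(t)x(t)+v_i(t).$$
Here $x(t)\in\mathbb R^d$. The initial state and all noises are independent zero-mean Gaussian vectors. The noise covariances are $Q(t)\ge0$ and $R_i>0$.

We use $\tau$-step delayed sharing, with $\tau\ge1$:
$$I_i(t)=\{y(1{:}t-\tau),\ y_i(t-\tau+1{:}t)\}.$$
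Nonpositive time indices are omitted.

A front end now specifies a closed subspace of $L^2(I_i(t))$ for each $i$ and each $t\le T$. Its size is the largest of their sizes. Accuracy is defined as before, using the total cost over $t=1,\dots,T$. For example, a cost-independent linear filter with $r$ states, followed by any cost-dependent function of its state, has size at most $r$.

**Problem 2.** Determine whether a low-dimensional state permits smaller front ends than those required in Problem 1.

### B. Main result for time-varying systems

Theorem 1 applies separately at each time. The next result shows that its exponent cannot be improved for time-varying systems.

**Theorem 3.** Fix $n\ge2$, $k\ge1$, $r\ge0$ and $\kappa>1$, and suppose
$$1\le\gamma<\coth^2(k\theta)\,\Psi(1+r).$$
There are a horizon $T$ and a time-varying system with $d=k+1$ and scalar measurements such that, for $\tau\ge T$, no front end of size at most $r$ is $\gamma$-accurate. This holds even if every agent estimates the first state coordinate and $S$ is constant in time.

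The proof is in Appendix C.

### C. Main result for time-invariant systems

**Theorem 4.** Suppose $A$, $C_i$ and $Q$ are constant, and every $y_i(t)$ has dimension at most $q$. For every $k\ge1$, delay $\tau$ and horizon $T$, there is a $\coth^2(k\theta)$-accurate front end spanned, at each agent and time, by at most
$$d+q(2nkdq+1)$$
linear statistics.

The proof is in Appendix D.

**Remark 2.** By (4) and $\theta\ge2/\sqrt\kappa$, size $O\big(ndq^2\sqrt\kappa\,\log(2/\epsilon)\big)$ gives accuracy $1+\epsilon$ in Theorem 4, for $0<\epsilon\le1$. Time variation therefore cannot be removed from Theorem 3.

## IV. Some illustrative examples

### A. A moderately coupled team

For $\kappa=9$ we have $\theta=\ln2$, and Corollary 1 gives the following values.

| Size of the front end | Limit of $\mathcal R$ |
|---|---|
| $d\le r\ll dn$ | $(5/3)^2\approx2.778$ |
| $dn\le r\ll dn^2$ | $(17/15)^2\approx1.284$ |
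| $dn^2\le r\ll dn^3$ | $(65/63)^2\approx1.065$ |
| $dn^3\le r\ll dn^4$ | $(257/255)^2\approx1.016$ |
| $dn^4\le r\ll dn^5$ | $(1025/1023)^2\approx1.004$ |

Guaranteeing a loss of at most one percent takes $\Theta(n^4)$ numbers per agent, even when the state is a single scalar.

### B. A vehicular platoon

For $k=1$, the strategy in Appendix A is $\hat z_i=L_i\mathbb E_ix$, the MMSE baseline of [1]. The platoon weight matrix of [1] is the identity plus $\lambda$ times a path Laplacian, so its condition number is at most $1+4\lambda$. Hence
$$J^{\mathrm{mmse}}\le\Big(1+\frac{4\lambda^2}{1+4\lambda}\Big)J^*$$
for all dynamics and communication graphs. At fixed $\lambda$, the advantage of MTMSE over MMSE stays bounded as the platoon grows.

## V. Discussion of the results

### A. Trade-off between filter complexity and accuracy

In the model of Appendix B with $k$ fixed, each active agent has $\Theta(n^k)$ measurements. Keeping all of them, as the solution in [1] does, is exact for every cost. Compressing them to a vanishing fraction of that size loses the factor $\coth^2(k\theta)$ for some cost, asymptotically. This applies to every front end in Lemma 1, including those that simply discard measurements.

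The case $k=1$ says that the local conditional mean is asymptotically minimax among all front ends of size $o(dn)$.

### B. Scope

The lower bounds are worst-case statements for large teams, and they use dense weight matrices. A narrower family of costs may admit smaller front ends. The upper bounds count real-valued statistics, and do not bound their precision or the memory needed to update them. We have not determined the limiting ratio inside the transitions $r\sim c\,dn^k$, $0<c<1$.

## VI. Conclusion

For Gaussian teams with bounded condition number, separation can be restored to any fixed accuracy by a statistic of size polynomial in the number of agents. Equation (4) gives the exact exponent $k-1$, and iterated expectations attain it. The same exponent is needed for time-varying filtering with long delays. Time-invariant systems with delayed sharing need only linear size when the state and measurement dimensions are fixed.

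## Appendix A: Proof of Theorem 1

Scale $S$ so that its spectrum lies in $[1-\rho,1+\rho]$. For random vectors, put $\langle u,v\rangle=\mathbb E[u^\top v]$ and $\|u\|_S^2=\langle u,Su\rangle$. Let $P$ apply $\mathbb E_i$ to the $i$th block. It is the orthogonal projection onto the admissible strategies.

Let $\xi=Lx$, let $z^*$ be the optimal strategy, and put $e=\xi-z^*$. The projection theorem gives
$$PSe=0,\qquad J(z)=\|e\|_S^2+\|z-z^*\|_S^2\quad(z\in\operatorname{ran}P). \tag{5}$$
The operator $\Lambda=PSP$ on $\operatorname{ran}P$ is self-adjoint, with spectrum in $[1-\rho,1+\rho]$.

*Step 1: the strategy.* Let $U_{k-1}$ be the Chebyshev polynomial of the second kind. Define polynomials $p$ and $\tilde p$ by
$$p(t)=\frac{U_{k-1}((1-t)/\rho)}{U_{k-1}(1/\rho)}=1-t\,\tilde p(t),$$
and set
$$z=P\xi+\tilde p(\Lambda)PS(\xi-P\xi).$$
For $k=1$, $\tilde p=0$. For $k\ge2$, it has degree $k-2$, and each application of $\Lambda$ raises the order of the expectations by at most one. So $z_i$ is a linear function of (1).

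By (5), $PS(\xi-P\xi)=-\Lambda(P\xi-z^*)$. Since $P\xi-z^*=Pe$,
$$\zeta:=z-z^*=p(\Lambda)Pe.$$

*Step 2: an inequality for $e$.* For $h\in\operatorname{ran}P$, (5) gives $\langle h,e\rangle=\langle S^{-1}h-\Lambda^{-1}h,Se\rangle$. Also,
$$\|S^{-1}h-\Lambda^{-1}h\|_S^2=\langle h,S^{-1}h\rangle-\langle h,\Lambda^{-1}h\rangle .$$
The spectral bounds imply $S^{-1}\le(2I-S)/(1-\rho^2)$. By Cauchy–Schwarz,
$$\langle h,e\rangle^2\le\langle h,\phi(\Lambda)h\rangle\,\|e\|_S^2,\qquad \phi(t)=\frac{2-t}{1-\rho^2}-\frac1t=\frac{\rho^2-(1-t)^2}{(1-\rho^2)\,t}. \tag{6}$$

*Step 3: the excess cost.* Put $t=1-\rho\cos\psi$. The identities $U_{k-1}(\cos\psi)\sin\psi=\sin k\psi$ and $U_{k-1}(1/\rho)=\sinh k\theta/\sinh\theta$ give
$$t\,p(t)^2\phi(t)=\frac{\sin^2k\psi}{\sinh^2k\theta}\le\frac1{\sinh^2k\theta}.$$
Take $h=\Lambda p(\Lambda)\zeta$ in (6). Then $\langle h,e\rangle=\|\zeta\|_S^2$ and $\langle h,\phi(\Lambda)h\rangle\le\|\zeta\|_S^2/\sinh^2k\theta$. Hence $\|\zeta\|_S^2\le\|e\|_S^2/\sinh^2k\theta$, and (5) gives $J(z)\le\coth^2(k\theta)J^*$. ∎

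## Appendix B: Proof of Theorem 2

### A. The model and the costs

Let $F=\mathbb Z_2^{\log_2m}$. Identify $2m$ *active* agents with the group $G=\mathbb Z_2\times F$, and put $\Delta=\{1\}\times F$. Until the last subsection, only these agents are present.

Let $x\sim\mathcal N(0,\sigma^2)$. For $a\in G$ and each word $\alpha$ over $\Delta$ of length less than $k$, let $\nu_a^\alpha\sim\mathcal N(0,1)$. All these variables are independent. For words of length $k$, put $\nu_a^\alpha=0$. The measurement vector $y_a$ consists of
$$y_a^\varnothing=x+\nu_a^\varnothing,\qquad y_a^{\delta\alpha}=\nu_{a+\delta}^{\alpha}+\nu_a^{\delta\alpha}\quad(\delta\in\Delta,\ |\alpha|<k). \tag{7}$$
For fixed $a$, these measurements involve disjoint sets of variables, so they are independent. Those indexed by words of length $k$ are orthonormal.

For a sign vector $\varepsilon\in\{\pm1\}^F$, define $f$ on $\Delta$ by
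$$f(1,b)=\frac1m\sum_{\xi\in F}\varepsilon_\xi(-1)^{\xi\cdot b}.$$
Thus $f=H\varepsilon/\sqrt m$, where $H$ is the orthogonal Hadamard matrix, and $f$ is a unit vector.

Let $O_{a,a+\delta}=f(\delta)$ for $\delta\in\Delta$, with all other entries zero. The matrix $O$ is symmetric and has zero diagonal. The character of $G$ indexed by $(\xi_0,\xi)$ is an eigenvector with eigenvalue $(-1)^{\xi_0}\varepsilon_\xi$. Hence $O^2=I$.

We use the costs
$$L=\mathbf 1,\qquad S_\varepsilon=I-\rho O.$$
Each has condition number $\kappa$, and $S_\varepsilon\mathbf 1=s\mathbf 1$ with $s\in\{1-\rho,1+\rho\}$. We write $\operatorname{avg}$ for the uniform average over $\varepsilon$.

### B. A preliminary result

**Lemma 2.** Let $W$ be a symmetric matrix indexed by $\Delta^k$, with $0\le W\le I$ and $\operatorname{Tr}W\le u$. Then
$$\operatorname{avg}\,(f^{\otimes k})^\top Wf^{\otimes k}\le\eta(u).$$

*Proof.* Conjugation by $H^{\otimes k}$ preserves the hypotheses. So it suffices to bound $\operatorname{Tr}(WM)$, where
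$$M=m^{-k}\operatorname{avg}\,\varepsilon^{\otimes k}(\varepsilon^{\otimes k})^\top .$$
An entry of $M$ is indexed by two tuples in $F^k$. It equals $m^{-k}$ if every element occurs an even number of times in the two tuples together, and is zero otherwise.

A tuple with distinct entries is therefore coupled only to its $k!$ permutations. So $M=M'\oplus M''$, where the block $M'$ on such tuples has norm at most $k!/m^k$. The block $M''$ is positive semidefinite. Its trace is the fraction of tuples with a repeated entry, which is at most $k^2/(2m)$. This proves the first bound in (2).

For the second bound, $M$ has the same nonzero eigenvalues as the Gram matrix $\big[2^{-m}(\varepsilon^\top\varepsilon'/m)^k\big]_{\varepsilon,\varepsilon'}$. Every absolute row sum of this matrix equals
$$\operatorname{avg}\Big|\frac1m\sum_\xi\varepsilon_\xi\Big|^k\le\Big(\frac{(2k-1)!!}{m^k}\Big)^{1/2}\le\Big(\frac km\Big)^{k/2}.$$
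The first inequality uses Cauchy–Schwarz and counts pairings in the $2k$th moment. The second is the arithmetic–geometric mean inequality. Finally, $\operatorname{Tr}(WM)\le u\|M\|$. ∎

### C. The cost with and without compression

Put
$$J_-=\tanh\theta\,\tanh k\theta,\qquad J_+=\tanh\theta\,\coth k\theta\le1.$$
For a word $\alpha$, let $f(\alpha)$ be the product of $f$ over its letters. For $0\le\ell\le k$, define random vectors in $\mathbb R^G$ by
$$(u_\ell)_a=\sum_{|\alpha|=\ell}f(\alpha)\nu_a^\alpha,\qquad (Y_\ell)_a=\sum_{|\alpha|=\ell}f(\alpha)y_a^\alpha .$$
The vectors $u_0,\dots,u_{k-1}$ are independent standard Gaussian vectors, and $u_k=0$. By (7),
$$Y_0=x\mathbf 1+u_0,\qquad Y_\ell=Ou_{\ell-1}+u_\ell\quad(1\le\ell\le k).$$
Every strategy $z=\sum_{\ell=0}^kc_\ell Y_\ell$ is admissible, and its error is
$$z-x\mathbf 1=(c_0-1)x\mathbf 1+\sum_{\ell=0}^{k-1}(c_\ell I+c_{\ell+1}O)u_\ell . \tag{8}$$

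**Lemma 3.** For every $\varepsilon$, $J^*(\mathbf 1,S_\varepsilon)\le2mJ_-$.

*Proof.* Take $c_\ell=\cosh((k-\ell)\theta)/\cosh k\theta$, and put $b_\ell=\tanh\theta\,\sinh((k-\ell)\theta)/\cosh k\theta$. The addition formulas give
$$c_\ell-\rho c_{\ell+1}=b_\ell,\qquad c_{\ell+1}-\rho c_\ell=-b_{\ell+1}. \tag{9}$$
Since $c_0=1$, $O^2=I$ and $\operatorname{Tr}O=0$, (8) yields
$$\frac{J(z)}{2m}=\sum_{\ell<k}(c_\ell^2+c_{\ell+1}^2-2\rho c_\ell c_{\ell+1})=\sum_{\ell<k}(c_\ell b_\ell-c_{\ell+1}b_{\ell+1})=b_0=J_-.\qquad∎$$

**Lemma 4.** Let $\omega$ be a random element independent of $(x,\nu)$. Let $V_a\subseteq L^2(y_a,\omega)$ be closed subspaces that do not depend on $\varepsilon$ and satisfy
$$\frac1{2m}\sum_{a\in G}\sum_{|\alpha|=k}\mathbb E[(\Pi_{V_a}y_a^\alpha)^2]\le\mu. \tag{10}$$
Then
$$\operatorname{avg}J_V(\mathbf 1,S_\varepsilon)\ge2mJ_+\big(\Psi(1+\mu)-\kappa/\sigma^2\big).$$

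*Proof.* In this proof, $\langle u,v\rangle=\mathbb E[u^\top v]/(2m)$, with norm $\|\cdot\|$. Fix $\varepsilon$.

*Step 1: a reference strategy that ignores $Y_k$.* Put $\beta=s\sigma^2/(s\sigma^2+J_+)$. Since $s\ge1-\rho\ge1/\kappa$, we have $1-\kappa/\sigma^2\le\beta\le1$. Now take
$$c_\ell=\beta\,\frac{\sinh((k-\ell)\theta)}{\sinh k\theta},\qquad b_\ell=\beta\tanh\theta\,\frac{\cosh((k-\ell)\theta)}{\sinh k\theta}.$$
These also satisfy (9). Moreover, $c_0=\beta$, $c_k=0$, $b_0=\beta J_+$, and $(1-\beta)s=b_0/\sigma^2$.

Let $z^\circ=\sum_\ell c_\ell Y_\ell$ and $e^\circ=z^\circ-x\mathbf 1$. From (8) and (9),
$$S_\varepsilon e^\circ=b_0\Big(u_0-\frac{x\mathbf 1}{\sigma^2}\Big)+\sum_{\ell=1}^{k-1}b_\ell(u_\ell-Ou_{\ell-1})-b_kY_k. \tag{11}$$

Apart from the last term, the $a$th coordinate of (11) is a linear combination of $\nu_a^\varnothing-x/\sigma^2$ and the variables $\nu_a^{\delta\alpha}-\nu_{a+\delta}^\alpha$ with $|\delta\alpha|<k$. Each is uncorrelated with every measurement of agent $a$ in (7), and hence independent of $(y_a,\omega)$. Therefore
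$$\langle S_\varepsilon e^\circ,h\rangle=-b_k\langle Y_k,h\rangle\qquad\text{whenever }h_a\in L^2(y_a,\omega)\text{ for all }a. \tag{12}$$

Each agent's measurements are independent, so $Y_0,\dots,Y_k$ are mutually orthogonal. In particular, $\langle Y_k,z^\circ\rangle=0$. Equations (11) and (12) then give
$$J(z^\circ)/(2m)=-\langle S_\varepsilon e^\circ,x\mathbf 1\rangle=\beta J_+ .$$

*Step 2: improving on it requires retaining $Y_k$.* Let $z_a\in V_a$ for all $a$, and put $X=\|z-z^\circ\|$. Expanding the cost and using (12),
$$J(z)/(2m)\ge\beta J_+-2b_k\langle Y_k,z\rangle+(1-\rho)X^2. \tag{13}$$

Let $V_a'=V_a+\operatorname{span}(y_a^\varnothing)$. Let $\Pi'$ apply $\Pi_{V_a'}$ to coordinate $a$, and put $\eta_\varepsilon=\|\Pi'Y_k\|^2$. The vector $z-\beta Y_0$ lies in the range of $\Pi'$, and
$$\|z^\circ-\beta Y_0\|^2=2\sum_{\ell=1}^{k-1}c_\ell^2\le2k.$$
Hence
$$\langle Y_k,z\rangle=\langle\Pi'Y_k,z-\beta Y_0\rangle\le\sqrt{\eta_\varepsilon}\,\big(X+\sqrt{2k}\big).$$

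Substitute this in (13) and minimize over $X$. Using $b_k\le J_+\le1$ and $1/(1-\rho)\le\kappa$, we obtain
$$\frac{J(z)}{2m}\ge\beta J_+-b_k\sqrt{8k\eta_\varepsilon}-\frac{b_k^2\eta_\varepsilon}{1-\rho}\ge J_+\big(\beta-\sqrt{8k\eta_\varepsilon}-\kappa\eta_\varepsilon\big). \tag{14}$$

*Step 3: averaging over costs.* We have $\eta_\varepsilon=(f^{\otimes k})^\top Wf^{\otimes k}$, where
$$W_{\alpha\alpha'}=\frac1{2m}\sum_a\mathbb E\big[y_a^\alpha\,\Pi_{V_a'}y_a^{\alpha'}\big],\qquad|\alpha|=|\alpha'|=k.$$
This matrix does not depend on $\varepsilon$. Orthonormality of the $y_a^\alpha$ gives $0\le W\le I$. Each $\Pi_{V_a'}-\Pi_{V_a}$ is a projection of rank at most one, so (10) gives $\operatorname{Tr}W\le1+\mu$.

By Lemma 2, $\operatorname{avg}\eta_\varepsilon\le\eta(1+\mu)$. Averaging (14) and using concavity of the square root proves the lemma. ∎

### D. Proof of Theorem 2

Take $d$ independent copies of (7), one for each state coordinate. Let the remaining $n-2m$ agents observe the state exactly.

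Consider a $\gamma$-accurate front end of size at most $r$. An active agent's measurements with word length $k$, taken over all copies, are orthonormal. So the left side of (10), summed over the copies, is at most $r$. Some copy $j$ therefore satisfies (10) with $\mu=r/d$.

Let every agent estimate coordinate $j$, with weight matrix $\operatorname{diag}(S_\varepsilon,I)$. Its condition number is $\kappa$. The inactive agents contribute nothing to $J^*$ and a nonnegative amount to $J_V$.

Apply Lemmas 3 and 4, with $\omega$ consisting of the other copies. They give
$$\gamma J_-\ge J_+\big(\Psi(1+r/d)-\kappa/\sigma^2\big).$$
Since $J_+/J_-=\coth^2(k\theta)$ and $\sigma$ is arbitrary, (3) follows. ∎

## Appendix C: Proof of Theorem 3

We generate the measurements (7) one at a time.

*Step 1: the system.* Form a tree whose root has value $x$ and whose other nodes $(a,\alpha)$, $|\alpha|\le k$, have values $\nu_a^\alpha$. The parent of $(a,\varnothing)$ is the root, and the parent of $(a,\delta\alpha)$ is $(a+\delta,\alpha)$. Then $y_a^\alpha$ is the sum of the values of $(a,\alpha)$ and its parent.

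Visit the non-root nodes in depth-first preorder, at times $1,\dots,T_0$. The state has registers $x^{(0)},\dots,x^{(k)}$. The register $x^{(0)}$ always holds $x$, and the others are zero until first written. When $(a,\alpha)$ is visited, with $\ell=|\alpha|$, proceed as follows.

- If $\ell<k$, overwrite $x^{(\ell+1)}$ with a fresh standard Gaussian variable, and let agent $a$ measure $x^{(\ell)}+x^{(\ell+1)}$.
- If $\ell=k$, leave the state unchanged, and let agent $a$ measure $x^{(k)}$.

The first write is part of the initial state. Each later transition uses a diagonal zero-one matrix $A(t)$ and $Q(t)=I-A(t)$. In preorder, $x^{(\ell)}$ holds the value of the parent of the visited node, so the measured signal is $y_a^\alpha$.

The inactive agents measure $x^{(0)}$ at time 1. All other measurement matrices are zero, and the state is frozen after $T_0$. Every measurement has independent noise of variance $R_0>0$. Since $\tau\ge T$, nothing is shared within the horizon. All agents estimate $x^{(0)}$, with weight matrix $\operatorname{diag}(S_\varepsilon,I)$.

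*Step 2: the cost of a front end.* Fix $t>T_0$, and let $\omega$ collect all measurement noises. The subspace $V_a$ of an active agent lies in $L^2(y_a,\omega)$.

Let $\Pi_{\rm lin}$ project onto the linear functions of $I_a(t)$. Joint Gaussianity gives $\mathbb E[y_a^\alpha\mid I_a(t)]=\Pi_{\rm lin}y_a^\alpha$, so $\Pi_{V_a}y_a^\alpha=\Pi_{V_a}\Pi_{\rm lin}y_a^\alpha$. Consequently,
$$\sum_{|\alpha|=k}\mathbb E[(\Pi_{V_a}y_a^\alpha)^2]\le\|\Pi_{V_a}\Pi_{\rm lin}\|_{\rm HS}^2=\operatorname{size}(V_a)\le r,$$
where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

Apply Lemma 4 at each $t>T_0$ and sum over time. For at least one $\varepsilon$, the total cost is at least
$$(T-T_0)\,2mJ_+\big(\Psi(1+r)-\kappa/\sigma^2\big). \tag{15}$$

*Step 3: the optimal cost.* Use zero estimates up to time $T_0$. Afterwards, apply the strategy of Lemma 3 to the noisy measurements, and let each inactive agent report its first measurement.

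Each agent's coefficient vector has squared norm at most $k+1$, and the weight matrix has unit diagonal and norm at most 2. For every $\varepsilon$, the optimal total cost is therefore at most
$$2n\sigma^2T_0+(T-T_0)\big(2mJ_-+n(k+1)R_0\big). \tag{16}$$
Choose $\sigma$ large, then $R_0$ small, then $T$ large. The ratio of (15) to (16) then exceeds $\gamma$. ∎

## Appendix D: Proof of Theorem 4

By Theorem 1, it suffices to bound the dimension of the span of (1) for the model $(x(t),I_1(t),\dots,I_n(t))$. We show that all the coefficient sequences involved satisfy one linear recurrence.

*Step 1: normal equations.* Relabel the last $\bar\tau=\min(t,\tau)$ times as $1,\dots,\bar\tau$. A tilde denotes subtraction of the conditional mean given the common information $y(1{:}t-\tau)$. The resulting variables are independent of that information and satisfy
$$\tilde x(s+1)=A\tilde x(s)+w(s),\qquad\tilde y_i(s)=C_i\tilde x(s)+v_i(s).$$

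In (1), merge equal adjacent indices. Each coordinate of (1) is a coordinate of the common estimate of $x(t)$ plus a term $\sum_sh(s)^\top\tilde y_i(s)$. Define
$$(Kg)(s)=\sum_{s'}\operatorname{cov}(\tilde x(s),\tilde x(s'))\,g(s').$$
The normal equations for $h$ are
$$R_ih+C_iKC_i^\top h=C_iKg. \tag{17}$$
At order one, $g$ is supported at $s=\bar\tau$. At higher orders, $g=C_j^\top h'$, where $h'$ is the coefficient sequence of the preceding expectation, taken by an agent $j\ne i$.

*Step 2: a recurrence for $K$.* Let $D$ be the forward shift, and put $\lambda(s)=\sum_{s'\ge s}(A^\top)^{s'-s}g(s')$. On $[1,\bar\tau-1]$,
$$(DI-A)Kg=QD\lambda,\qquad(I-DA^\top)\lambda=g.$$
Multiplying by adjugates gives $\chi(D)Kg=B(D)g$ on $[1,\bar\tau-2d]$, where
$$\chi(z)=\det(zI-A)\det(I-zA^\top),\qquad B(z)=z\operatorname{adj}(zI-A)\,Q\operatorname{adj}(I-zA^\top).$$
Both have degree at most $2d$, and $\chi$ is not the zero polynomial.

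Let $\Phi_i=\chi R_i+C_iBC_i^\top$ and $\varphi_i=\det\Phi_i$. At points of the unit circle where $\chi\neq0$,
$$\Phi_i(z)/\chi(z)=R_i+C_i(zI-A)^{-1}Q(\bar zI-A^\top)^{-1}C_i^\top>0.$$
So $\varphi_i$ is not the zero polynomial either.

Put $b=2dq$. Applying $\chi(D)$ and then $\operatorname{adj}\Phi_i(D)$ to (17) gives
$$\varphi_i(D)h=M_i(D)g\quad\text{on }[1,\bar\tau-b], \tag{18}$$
where $\varphi_i$ and $M_i=(\operatorname{adj}\Phi_i)C_iB$ have degree at most $b$.

*Step 3: counting.* Scalar polynomials in $D$ commute with $M_i(D)$. Induction using (18) shows that an expectation with indices $i_1,\dots,i_\ell$ satisfies
$$(\varphi_{i_1}\cdots\varphi_{i_\ell})(D)h=0\quad\text{on }[1,\bar\tau-\ell b-1].$$
Every expectation of order at most $k$ therefore satisfies
$$(\varphi_1\cdots\varphi_n)^k(D)h=0\quad\text{on }[1,\bar\tau-nkb-1].$$

Distinct shifts of a nonzero scalar recurrence are linearly independent equations. So each of the at most $q$ components of $h$ lies in a fixed space of dimension at most $nkb+1$. The same bound is immediate if the interval is empty. Adding the $d$ coordinates of the common estimate gives $d+q(2nkdq+1)$. ∎
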